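# Entry, Exit, and Leapfrogging in Subgame-Perfect Duopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbring, Campbell, and Yang (2026) show that a duopoly game with positive entry costs has an essentially unique natural Markov-perfect equilibrium if technologies evolve independently and never regress. This paper keeps their monotone primitives and continuously distributed shocks, but lets technologies regress and interact. A natural Markov-perfect equilibrium exists whenever the persistent exogenous state is countable. With positive entry costs, it is essentially unique for all payoffs and market conditions *if and only if* technological leadership can change hands only finitely often. It is then also the only natural subgame-perfect equilibrium. We give two further sufficient conditions that allow perpetual leapfrogging. One bounds the density of costs. The other applies to Markov-perfect equilibria and requires, among other things, reversible dynamics and blockaded entry against the firms that can regress. We also prove those authors' conjecture on vanishing entry costs.

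## 1 Introduction

This paper determines which technology processes make equilibrium unique in a dynamic duopoly with entry and exit. The game comes from Abbring, Campbell, and Yang (2026, henceforth ACY). They follow Cabral (1993) in studying *natural* equilibria, in which a firm does not exit if a weaker rival might stay. They prove that a natural Markov-perfect equilibrium exists and that it is essentially unique if entry costs are positive. Their argument inducts on technology types, so it requires that no firm ever regress. They also assume independent technologies and finitely many persistent market conditions.

We retain their monotonicity and shock assumptions and obtain the following results. Each uniqueness claim requires positive entry costs.

1. With countably many persistent market conditions, existence requires neither independence nor the absence of regress (Theorem 1).
2. If leadership can change hands only finitely often, then there is an essentially unique natural *subgame-perfect* equilibrium, and it is Markov. The same holds if cost densities are small relative to an index of leapfrogging. Market conditions may take values in any measurable space (Theorem 2).
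3. For *every* monotone technology process under which leadership can change hands infinitely often, some payoffs and market conditions support two natural Markov-perfect equilibria (Theorem 3).
4. In ACY's game, let established firms learn and forget one step at a time. If they are safe from entry and market conditions follow a finite reversible chain with nonnegative eigenvalues, then the natural Markov-perfect equilibrium remains essentially unique. This needs no bound on densities or patience (Theorem 4).

The analysis starts from an observation that ACY adapt from Abbring, Campbell, Tilly, and Yang (2018): a firm that is willing to exit has a value of zero. Consequently, a rival's behavior affects a firm's value only through periods in which the firm is strictly ahead. A leader's value depends on its follower's decisions. Those depend on what the follower expects after taking the lead itself, and so on. Finite leapfrogging ends this chain. Perpetual leapfrogging closes it into a loop.

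Earlier uniqueness results for such games use a seniority order (Abbring and Campbell, 2010), identical firms (Abbring et al., 2018), or irreversible progress (ACY). Abbring, Campbell, and Yang (2010) also treat more than two firms, which we do not. Irreversible states likewise underlie the methods of Iskhakov, Rust, and Schjerning (2016). Besanko, Doraszelski, Kryukov, and Satterthwaite (2010) find that forgetting generates multiplicity in a pricing game. Gieczewski (2023) obtains uniqueness in a war of attrition with an evolving public state. Our density bound is a contraction condition, like those that Blevins and Jeong (2026) give for continuous-time games with private shocks.

We borrow several tools. Existence uses a fixed-point theorem, as in Doraszelski and Satterthwaite (2010). Our algorithm adapts the iterated bounds of Milgrom and Roberts (1990) and the mixed monotone iteration of Guo and Lakshmikantham (1987). Theorem 4 combines the sign-reversal criterion of Gale and Nikaido (1965) with reflection positivity from mathematical physics (Fröhlich, Israel, Lieb, and Simon, 1978; Glimm and Jaffe, 1979).

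Section 2 describes the game. Section 3 illustrates the loop with two technology types. Section 4 presents the algorithm and Theorems 1–3. Section 5 considers learning and forgetting, and Section 6 concludes. The Appendix contains all proofs.

## 2 The Duopoly Game

At most two firms are active. Each has a type in $\mathbb K=\{1,\dots,\check k\}$. A firm's *position* is the pair $(k,x)$ of its own and its rival's types, with $x=0$ for a monopolist. A function of positions is *monotone* if it is nondecreasing in $k$ and nonincreasing in $x$. Each period has four stages.

1. The exogenous state $y$ is drawn. Independently of it, a survivor's position moves from $(k,x)$ to $(i,j)$ with probability $Q(i,j\mid k,x)$.
2. A firm in position $(i,j)$ earns $\pi(i,j,y)$.
3. A short-lived potential entrant may join a type $i$ monopolist by paying $\varphi(i,y)$. An empty market offers entry to one firm at cost $\varphi(0,y)$ and, if it accepts, to a second at cost $\varphi(1,y)$. Entrants have type 1, and staying out pays zero.
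4. Active firms simultaneously either pay $\kappa(y)\ge0$ to survive or exit for good with payoff zero.

Firms observe all past states and actions, may randomize independently, and discount with $\beta\in(0,1)$. All primitives and strategies are measurable. We maintain four assumptions.

**Assumption 1** (Profits). For each $y$, $\pi(\cdot,\cdot,y)$ is monotone, and $0\le\pi\le\check\pi<\infty$.

**Assumption 2** (Entry Costs). For each $y$, $\varphi(x,y)$ is nonnegative and nondecreasing in $x$.

**Assumption 3** (Technology). Under $Q$, $j=0$ if and only if $x=0$. For $x>0$, $Q(i,j\mid k,x)=Q(j,i\mid x,k)$. If $f$ is monotone, then so is $\sum_{i,j}Q(i,j\mid\cdot)f(i,j)$.

**Assumption 4** (Exogenous State). $Y_t=(C_t,Z_t)$, where $C_t$ is a Markov process on a measurable space $\mathcal C$, and $Z_t$ is i.i.d. and independent of $\{C_t\}$. For all $c$ and $x$, neither $\kappa(c,Z)$ nor $\kappa(c,Z)+\varphi(x,(c,Z))$ has an atom.

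ACY's game is the special case in which $\mathcal C$ is finite and $Q(i,j\mid k,x)=\Pi_{ki}\Pi_{xj}$, with $\Pi$ stochastically monotone and upper triangular and with the convention $\Pi_{00}=1$.

A firm's *pre-entry*, *post-entry*, and *post-survival* values are its expected discounted payoffs after stages 2, 3, and 4. In any subgame-perfect equilibrium they lie in $[0,\check v]$, where $\check v=\beta\check\pi/(1-\beta)$. Throughout, $c$ is the persistent component of $y$.

**Definition 1.** A *natural equilibrium* is a subgame-perfect equilibrium with two properties at every survival node. Duopolists of equal type survive with equal probability. If types differ and the weaker firm survives with positive probability, then the stronger firm survives for sure. A *natural Markov-perfect equilibrium* is a natural equilibrium in which all firms use one strategy that depends only on $y$ and current types.

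Our key condition concerns only the support of $Q$. A *feasible path* is an infinite history in which the market is never empty, types make transitions of positive probability, and a firm exits only when its rival has a strictly higher type. It need not respect incentives. A firm *leads* in a period if its stage 2 position has $i>j$, so monopolists lead. Leadership *changes hands* when a firm leads and the most recent previous leader was another firm.

**Definition 2.** $Q$ has *finite leapfrogging* if leadership changes hands finitely often on every feasible path.

This holds if a firm that is weakly ahead never regresses. Each new leader then has a strictly higher type than its predecessor had when it last led. ACY's game is therefore covered.

So are processes in which followers regress. For example, let firms move independently given their current types. Each advances one step with probability $q$, and a firm that is strictly behind slips one step with probability $q'\le1-q$. Moves that would leave $\mathbb K$ do not occur. A firm's next type rises stochastically with its own type and falls with its rival's, so Assumption 3 holds. A follower can cycle among types indefinitely and may still overtake.

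## 3 Leapfrogging with Two Technology Types

Let each firm's type be 1 or 2 with equal probability, independently across firms and time. Set $\beta=1/2$, monopoly profit to 32, and duopoly profit to zero. Let $\kappa$ be uniform on $[1,3]$, and make entry prohibitively costly. The persistent state alternates between two seasons.

A monopolist's post-survival value solves $m=\frac12(32+m-2)$, so $m=30$. Let $d(c)$ be a duopolist's value, and let $c'$ be next period's season. If $d(c')>\kappa$, both firms will stay. Otherwise a firm gains only if it leads, which has probability $1/4$. Hence

$$d(c)=\tfrac12\,\mathbb E\Big[(d(c')-\kappa)^++\tfrac14(30-\kappa)\,\mathbf 1\{d(c')\le\kappa\}\Big].$$

If $d(c')=3/4$, the right-hand side equals $7/2$. If $d(c')=7/2$, it equals $3/4$. There are thus two solutions, which exchange the seasons' roles. By Lemma 2 below, each yields a natural Markov-perfect equilibrium. A follower stays today because it might lead tomorrow, when followers give up. Followers give up tomorrow because nobody gives up the day after.

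## 4 Equilibrium Construction, Uniqueness, and Multiplicity

Let $\mathcal M$ be the set of measurable functions $v(k,x,c)$ with values in $[0,\check v]$ that are monotone for each $c$.

A leader in position $(i,j)$ faces a *challenger*: its rival if $j>0$, and the potential entrant if $j=0$. The challenger has type $\hat j=\max\{j,1\}$. To continue into the next period it must pay
$$\xi(i,j,y)=\kappa(y)+\mathbf 1\{j=0\}\varphi(i,y).$$
If challengers evaluate survival with the function $u$, then the rival that a firm must reckon with has type

$$r_u(i,j,y)=\begin{cases}j&\text{if }j\ge i,\\ \hat j\cdot\mathbf 1\{u(\hat j,i,c)>\xi(i,j,y)\}&\text{if }j<i.\end{cases}$$

This lies in the set $R(i,j)$, defined as $\{j\}$ if $j\ge i$ and $\{0,\hat j\}$ otherwise. With primes denoting next period's variables, define

$$e(v,u)(i,j,y)=\big(v(i,r_u(i,j,y),c)-\kappa(y)\big)^+,$$
$$T(v,u)(k,x,c)=\beta\,\mathbb E\big[\pi(K',X',Y')+e(v,u)(K',X',Y')\,\big|\,k,x,c\big].$$

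**Lemma 1.** *$T$ maps $\mathcal M\times\mathcal M$ into $\mathcal M$. On that domain it is nondecreasing in $v$, nonincreasing in $u$, and sequentially continuous under pointwise convergence of $(v,u,\varphi)$.*

Each $w\in\mathcal M$ defines a Markov strategy $\alpha^w$:

- A potential entrant facing type $x\ge1$ enters if $w(1,x,c)>\kappa(y)+\varphi(x,y)$.
- The first potential entrant into an empty market enters if $w(1,r_w(1,0,y),c)>\kappa(y)+\varphi(0,y)$.
- A monopolist survives if $w(k,0,c)>\kappa(y)$.
- A duopolist with $k\ne x$ survives if $w(k,r_w(k,x,y),c)>\kappa(y)$.
- Tied duopolists survive if $w(k,k,c)>\kappa(y)$ and exit if $w(k,0,c)\le\kappa(y)$. Otherwise each survives with probability $[w(k,0,c)-\kappa(y)]/[w(k,0,c)-w(k,k,c)]$.

**Lemma 2.** *If $w\in\mathcal M$ and $w=T(w,w)$, then $\alpha^w$ is a natural Markov-perfect equilibrium with post-survival values $w$.*

**Theorem 1** (Existence). *If $\mathcal C$ is finite or countable, then $w=T(w,w)$ has a solution in $\mathcal M$. Hence a natural Markov-perfect equilibrium exists.*

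We do not know in advance that an arbitrary equilibrium has monotone or Markov values. We therefore work with bounds that have both properties.

**Algorithm 1** (Iterated Bounds). Set $L_0=0$ and $U_0=\check v$. For $n\ge0$, set
$$L_{n+1}=T(L_n,U_n),\qquad U_{n+1}=T(U_n,L_n).$$

Say that an equilibrium *essentially equals* $\alpha^w$ if its post-survival values equal $w$ after every history and it acts as $\alpha^w$ does, unless $z$ lies in a null set that depends only on $c$.

**Lemma 3.** *Let $\varphi>0$ and $L,U\in\mathcal M$. If a natural equilibrium's post-survival values lie between $L$ and $U$ after every history, then they lie between $T(L,U)$ and $T(U,L)$ after every history. If in addition $L=U$, the equilibrium essentially equals $\alpha^L$.*

With positive entry costs, every step of Algorithm 1 thus brackets all natural equilibria. To see when the bracket closes, we measure leapfrogging. For a nonnegative function $g$ of positions, let $Gg$ be the unique solution $d$ of the Bellman equation

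$$d(k,x)=\beta\sum_{i,j}Q(i,j\mid k,x)\Big[\max_{r\in R(i,j)}d(i,r)+\mathbf 1\{j<i\}\,g(\hat j,i)\Big].\tag{1}$$

The operator $G$ is order preserving and positively homogeneous. Using the supremum norm, define the *leapfrogging index*
$$\rho=\inf_{n\ge1}\|G^n\mathbf 1\|^{1/n}\le\frac{\beta}{1-\beta}.$$

Write $p\rightsquigarrow p'$ if a firm with post-survival position $p$ can, along a feasible path, lead in a later period from a position $(i,j)$ with $(\hat j,i)=p'$. Iterating (1) from zero shows that

$$(Gg)(p)>0\iff g(p')>0\text{ for some }p'\text{ with }p\rightsquigarrow p'.\tag{2}$$

**Lemma 4.** *$Q$ has finite leapfrogging if and only if $\rightsquigarrow$ has no cycle. In that case $\rho=0$.*

**Theorem 2** (Essential Uniqueness). *Suppose that either*

*(a) $Q$ has finite leapfrogging; or*

*(b) all the random variables $\xi(i,j,(c,Z))$ have densities bounded by a constant $\check f$, and $\check f\check v\rho<1$.*

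*Then $L_n$ and $U_n$ converge monotonically to the same limit $w$, which is the only solution of $w=T(w,w)$ in $\mathcal M$. The strategy $\alpha^w$ is a natural Markov-perfect equilibrium. If $\varphi>0$, then every natural equilibrium, Markov or not, essentially equals $\alpha^w$.*

Part (a) contains ACY's existence and uniqueness results. It also shows that history dependence adds no natural equilibria to their game.

Part (b) permits leaders to regress. Each $G^n\mathbf 1$ is continuous in $Q$, so $\rho$ is upper semicontinuous in $Q$. With bounded densities, uniqueness therefore holds for all monotone processes in a neighborhood of any process that ACY allow.

Under ACY's assumptions, $w$ solves each of their algorithm's contraction equations, so $\alpha^w$ is the equilibrium they compute. They conjecture that this equilibrium at zero entry costs is the limit of those at positive entry costs. Setting $\varphi=0$ in the next result confirms this.

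**Corollary 1** (Vanishing Entry Costs). *Let $Q$ have finite leapfrogging. Let $\varphi^m\to\varphi$ pointwise, with Assumptions 2 and 4 holding for each of these functions. Then Theorem 2's values $w^m$ converge pointwise to $w$. For each $c$, the corresponding strategies converge for almost every $z$.*

No restriction on $Q$ alone can improve on (a).

**Theorem 3** (Multiplicity). *Fix any $\beta\in(0,1)$ and any $Q$ that satisfies Assumption 3 but lacks finite leapfrogging. There are profits, a constant positive entry cost, continuation costs with bounded densities, and an exogenous process with finite $\mathcal C$ that satisfy Assumptions 1, 2, and 4 and support two natural Markov-perfect equilibria. From some initial state, these imply different distributions of market structure.*

Theorems 2 and 3 together show that finite leapfrogging is necessary and sufficient for uniqueness across all admissible payoffs and market conditions.

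As an application, consider independent chains with $\Pi_{kk}>0$ for all $k$ and with every type reachable from type 1. Suppose that $\Pi_{ji}>0$ for some $i<j$. A type $j$ incumbent can wait while an entrant climbs to $j$, then slip to $i$ and exit. This can repeat forever. In this class, ACY's exclusion of regress is therefore necessary for uniqueness across all specifications. Any further result must restrict other primitives.

## 5 Learning and Forgetting among Established Firms

We now return to independent technologies. Young firms only learn, and they can be challenged by entrants. Established firms both learn and forget, and barriers to entry protect them.

**Assumption 5** (Established Firms). $Q(i,j\mid k,x)=\Pi_{ki}\Pi_{xj}$, with $\Pi$ stochastically monotone. There is a $k^\circ\in\{0,\dots,\check k\}$, above which types are called *established*, such that:

1. $\Pi_{ij}=0$ if $j<i$ and $j\le k^\circ$;
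2. $\Pi_{ij}=0$ if $i,j>k^\circ$ and $|i-j|>1$; and
3. $\varphi(x,y)>\check v$ if $x>k^\circ$.

**Assumption 6** (Reversible Market Conditions). $\mathcal C$ is finite. The transition matrix $P$ of $C_t$ is reversible with respect to a strictly positive distribution, and its eigenvalues are nonnegative.

Assumption 6 admits constant states, i.i.d. states, and irreducible birth–death chains with holding probabilities of at least one half. Under Assumption 5, established duopolists may overtake each other forever, and new firms may keep replacing those that exit.

**Theorem 4** (Uniqueness with Perpetual Leapfrogging). *Let $\varphi>0$, and let Assumptions 5 and 6 hold. Then $w=T(w,w)$ has exactly one solution in $\mathcal M$, and every natural Markov-perfect equilibrium essentially equals $\alpha^w$.*

The proof rests on a sign property. Suppose that two equilibria differ among established duopolists. Where followers are better off in the first, they stay more often and impose a loss on their leaders. For the difference to sustain itself, these losses and the corresponding gains elsewhere must reproduce the followers' value differences with the same signs. The next lemma says that reversibility prevents this.

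Let $s=(k,x,c)$ range over established duopoly states. Write $\sigma s=(x,k,c)$ and $(\sigma f)(s)=f(\sigma s)$. Let $M=\Pi^\circ\otimes\Pi^\circ\otimes P$, where $\Pi^\circ$ is the established types' block of $\Pi$.

**Lemma 5.** *Let Assumptions 5 and 6 hold. Let $a=\sigma a$ take values in $[0,1]$, let $\lambda$ vanish where $k\le x$, and let $d=\beta M(ad-\lambda)$, with $ad$ the pointwise product. If $\lambda(s)d(\sigma s)>0$ wherever $\lambda(s)\ne0$, then $\lambda=0$.*

Section 3 shows that two of Theorem 4's restrictions cannot be dropped. That example satisfies Assumption 5 with $k^\circ=0$. Its seasons are reversible but have the eigenvalue $-1$. If the seasons are removed, Theorem 4 applies, but the alternating strategies remain natural equilibria that condition on calendar time. So the theorem does not extend to non-Markov equilibria.

## 6 Conclusion

In this duopoly game, the technology processes that guarantee a unique natural equilibrium are exactly those with finite leapfrogging. Dispersed costs, or the reversible structure of Section 5, restore uniqueness for other processes. Algorithm 1 bounds all natural equilibria whenever entry costs are positive, although its bounds need not meet outside Theorem 2's conditions. All of these results use the restriction to two firms. As ACY note, a third firm can make a rival's presence valuable, and this destroys the monotonicity on which Lemma 1 relies.

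## Appendix: Proofs

We omit the arguments $c$ and $y$ when they are fixed.

**Proof of Lemma 1.** Because $u(\hat j,i)$ is nonincreasing in $i$ and $\varphi(i)$ is nondecreasing, $r_u(i,j)$ is nonincreasing in $i$. Because $u(\hat j,i)$ is nondecreasing in $j$ and $\varphi\ge0$, $r_u(i,j)>0$ implies $r_u(i,j+1)=j+1$. So $r_u$ is nondecreasing in $j$. It follows that $e(v,u)$ is monotone. By Assumptions 1 and 3, so is $T(v,u)$. Also $0\le T(v,u)\le\beta\check\pi+\beta\check v=\check v$.

Raising $v$ raises $e$. Raising $u$ raises $r_u$ and so lowers $e$.

Finally, take a pointwise convergent sequence with limit $(v,u,\varphi)$. For each $c'$, Assumption 4 gives $\xi\ne u(\hat j,i,c')$ almost surely. The rules $r$ therefore converge almost surely, and bounded convergence gives continuity. ∎

**Proof of Lemma 2.** Take $w$ as the post-survival value. Monopolists clearly act optimally. Since $w(k,0)\ge w(k,k)$, tied firms play a symmetric equilibrium of their survival game, with payoff $(w(k,k)-\kappa)^+$.

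Now consider types $l<h$. If $w(l,h)>\kappa$, then $w(h,l)\ge w(l,h)>\kappa$, so both firms survive and both gain from doing so. Otherwise the follower exits, and the leader optimally survives exactly when $w(h,0)>\kappa$. By surviving, the follower would get $w(l,h)-\kappa\le0$ if the leader survives. If the leader exits, it would get $w(l,0)-\kappa\le w(h,0)-\kappa\le0$. Survival is therefore optimal and natural.

An entrant facing type $x\ge1$ has post-entry value $(w(1,x)-\kappa)^+$. Its rule is thus optimal, and it survives whenever it enters. Hence all pre-entry values equal $e(w,w)$, and the rule for entering an empty market is optimal too.

So $w=T(w,w)$ is the Bellman equation of a firm whose rivals use $\alpha^w$, and $\alpha^w$ attains its maxima. Iterate this equation $n$ times. Since $w\ge0$ and later profits are worth at most $\beta^n\check v$, no strategy earns more than $w+\beta^n\check v$. Since $w$ is bounded, $\alpha^w$ earns $w$. Let $n\to\infty$. ∎

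**Proof of Theorem 1.** In the product topology, $\mathcal M$ is nonempty, convex, compact, and metrizable. By Lemma 1, $w\mapsto T(w,w)$ maps it continuously into itself. Apply the Schauder–Tychonoff theorem and Lemma 2. ∎

**Proof of Lemma 3.** Fix a history. We begin with two facts that do not use monotonicity of $L$ or $U$.

*(F1) A firm with $k\le x$ has a post-entry value of at most $(U(k,x)-\kappa)^+$.* If its value is positive, it survives for sure. By Definition 1, so does its rival.

*(F2) A challenger with $U(\hat j,i)<\xi$ does not continue.* If $j>0$ and it survived with positive probability, the leader would survive for sure and the challenger would make a loss. If $j=0$, then (F1) and $\varphi>0$ make entry strictly unprofitable.

Next, because $L(k,0)\ge L(k,x)$, any duopolist can secure $(L(k,x)-\kappa)^+$. With (F1), this places the pre-entry value of a firm with $j\ge i$ between $e(L,U)$ and $e(U,L)$.

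For a leader, ignore the null event $U(\hat j,i)=\xi$. Three cases remain.

- If $L(\hat j,i)>\xi$, the challenger strictly gains from continuing and does so for sure. The leader's value lies between $(L(i,\hat j)-\kappa)^+$ and $(U(i,\hat j)-\kappa)^+$. Here $r_L=r_U=\hat j$.
- If $U(\hat j,i)<\xi$, then (F2) places the leader's value between $(L(i,0)-\kappa)^+$ and $(U(i,0)-\kappa)^+$. Here $r_L=r_U=0$.
- Otherwise $r_L=0$ and $r_U=\hat j$. Whatever the challenger does, monotonicity places the leader's value between $(L(i,\hat j)-\kappa)^+$ and $(U(i,0)-\kappa)^+$.

In each case the value lies between $e(L,U)$ and $e(U,L)$. Adding profits, taking expectations, and discounting proves the first claim.

Now let $L=U=w$. Exclude the null set on which $\kappa$ or some $\kappa+\varphi(x)$ equals one of the finitely many numbers $w(\cdot,\cdot,c)$. The first two cases above then determine every challenger's action. Monopolists and leading duopolists have unique best replies. Tied firms have exactly one survival probability that is a best reply to itself. The first entrant into an empty market obtains $e(w,w)(1,0,y)-\varphi(0,y)$, which is nonzero because $\varphi>0$. All of these actions agree with $\alpha^w$. ∎

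**Proof of Lemma 4.** Suppose that $\rightsquigarrow$ has a cycle. Follow the path for one link until the firm leads. Let both it and its challenger continue. The challenger now holds the cycle's next position, so we can follow the next link from its point of view. Repeating this gives a feasible path on which leadership changes hands infinitely often.

Conversely, take such a path. Group the periods in which some firm leads into successive spells with the same leader. Let $(i_m,j_m)$ be the leader's position in the last period of spell $m$. This firm cannot exit then, and it does not lead in the following period. So its challenger continues, with position $p_m=(\hat j_m,i_m)$. Tied firms do not exit on a feasible path, so this challenger is the leader of spell $m+1$. Hence $p_m\rightsquigarrow p_{m+1}$ for all $m$. Positions are finite in number, so there is a cycle.

Without cycles, (2) gives $G^n\mathbf 1=0$ for large $n$, so $\rho=0$. ∎

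**Proof of Theorem 2.** By Lemma 1 and induction, $L_n\le L_{n+1}\le U_{n+1}\le U_n$, and every solution of $w=T(w,w)$ in $\mathcal M$ lies between $L_n$ and $U_n$. The limits $L,U\in\mathcal M$ satisfy $L=T(L,U)$ and $U=T(U,L)$.

Let $D(k,x)=\sup_c[U(k,x,c)-L(k,x,c)]$. At any $(i,j,y)$,

$$e(U,L)-e(L,U)=(U(i,r_L)-\kappa)^+-(L(i,r_U)-\kappa)^+\le D(i,r_L)+\check v\,\mathbf 1\{r_L\ne r_U\}.$$

The event $r_L\ne r_U$ requires $j<i$ and $L(\hat j,i,c)\le\xi<U(\hat j,i,c)$. Given $c$, its probability is at most $\mathbf 1\{D(\hat j,i)>0\}$. Under (b), it is also at most $\check fD(\hat j,i)$.

Take expectations and the supremum over the current persistent state. This shows that $D$ satisfies (1) with "$\le$" in place of "$=$", for $g=\check v\mathbf 1\{D>0\}$ and, under (b), for $g=\check f\check vD$. The right-hand side of (1) is an order-preserving contraction in $d$, so $D\le Gg$ in both cases.

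Under (a), suppose that $D(p)>0$. By (2), there is a $p'$ with $p\rightsquigarrow p'$ and $D(p')>0$. Repeating this step produces a cycle, contrary to Lemma 4.

Under (b), $D\le(\check f\check v)^n\|D\|\,G^n\mathbf 1$ for every $n$. Choosing $n$ with $(\check f\check v)^n\|G^n\mathbf 1\|<1$ gives $D=0$.

In either case $L=U=w$, and $w$ is the only solution in $\mathcal M$. Lemma 2 gives the equilibrium. If $\varphi>0$, Lemma 3 and induction place any natural equilibrium's values between $L_n$ and $U_n$ for all $n$. They therefore equal $w$, and the second claim of Lemma 3 completes the proof. ∎

**Proof of Corollary 1.** Let $L_n^m$ and $U_n^m$ be the bounds under $\varphi^m$. For fixed $n$, Lemma 1 and induction give $L_n^m\to L_n$ and $U_n^m\to U_n$ pointwise. Since $L_n^m\le w^m\le U_n^m$,
$$L_n\le\liminf_m w^m\le\limsup_m w^m\le U_n.$$
Let $n\to\infty$. The rules in $\alpha^w$ are continuous in $(w,\varphi)$ except where $\kappa$ or some $\kappa+\varphi(x)$ equals a value of $w$. For each $c$, that is a null event. ∎

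**Proof of Theorem 3.** We turn a cycle of $\rightsquigarrow$ into a calendar on which two patterns of behavior are self-fulfilling.

*Step 1: Profits.* Let $\pi$ be independent of $y$, take values in $(0,1)$, and be strictly increasing in $k$ and strictly decreasing in $x$. Set $\check\pi=1$ and
$$b(p)=\beta\sum_{i,j}Q(i,j\mid p)\,\pi(i,j).$$
Such profit functions form an open set. By avoiding finitely many hyperplanes, we can ensure that $b(p)=b(p')$ only if $Q(\cdot\mid p)=Q(\cdot\mid p')$. The function $b$ is positive and monotone. Monopoly and duopoly rows of $Q$ differ, so

$$b(l,i)\le b(i,l)<b(i,0)\qquad\text{for }1\le l\le i.\tag{3}$$

*Step 2: The calendar.* By Lemma 4, there is a cycle $p_0\rightsquigarrow p_1\rightsquigarrow\dots\rightsquigarrow p_n=p_0$. Traversing it twice if necessary, take $n$ even. Lay the links' paths end to end, so that link $m$ runs from date $t_{m-1}$ to date $t_m$, with $t_0=0$. Let $C_t$ cycle deterministically through the dates $1,\dots,t_n$, identifying $0$ with $t_n$. Call the dates $t_m$ *marked*.

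For $t_{m-1}<t\le t_m$, let $(i_t,j_t)$ be the stage 2 position of the firm followed in link $m$. At an unmarked date, let $r_t\in R(i_t,j_t)$ be its surviving rival's type. Choose thresholds as follows.

- At $t=t_m$, set $\theta_t=b(p_m)$.
- At an unmarked date with $r_t>0$, take $\theta_t\in(0,\min b)$.
- At an unmarked date with $r_t=0$, use (3) to take $\theta_t\in\big(b(\hat j_t,i_t),\,b(i_t,0)\big)$ outside the range of $b$.

Define two rules $r^+_t$ and $r^-_t$. Both equal $j$ if $j\ge i$. If $j<i$, both equal $\hat j$ when $b(\hat j,i)>\theta_t$, and both equal $0$ when $b(\hat j,i)<\theta_t$. Equality can occur only at a marked date $t_m$. In that case let $(r^+_t,r^-_t)=(\hat j,0)$ if $m$ is even and $(0,\hat j)$ if $m$ is odd. At unmarked dates, $r^\pm_t(i_t,j_t)=r_t$ and $b(i_t,r_t)>\theta_t$.

*Step 3: Values.* For now, let the date $t$ continuation cost equal $\kappa_t$ with small probability $\varepsilon$ and exceed $\check v$ otherwise. Consider the system

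$$v^\pm(p,t-1)=b(p)+\beta\varepsilon\sum_{i,j}Q(i,j\mid p)\big(v^\pm(i,r_t^\pm(i,j),t)-\kappa_t\big)^+,\tag{4}$$

where $\kappa_t=\theta_t$ at unmarked dates and $\kappa_{t_m}=\frac12[v^+(p_m,t_m)+v^-(p_m,t_m)]$. Brouwer's theorem gives a solution with values in $[0,\check v]$. It satisfies $v^\pm=b+O(\varepsilon)$ and $\kappa_t=\theta_t+O(\varepsilon)$.

Let $\Gamma=v^+-v^-$. Define $J_m(i,j)=b(i,0)-b(i,\hat j)$ if $j<i$ and $b(\hat j,i)=\theta_{t_m}$, and $J_m(i,j)=0$ otherwise. By (3), $J_m\ge0$ and $J_m(i_{t_m},j_{t_m})>0$. Equations (3) and (4) give

$$\Gamma(p,t_m-1)=(-1)^{m-1}\beta\varepsilon\Big[\sum_{i,j}Q(i,j\mid p)J_m(i,j)+O(\varepsilon)\Big].$$

At an unmarked date the two rules agree, and $\theta_t$ is not a value of $b$. Writing $r=r_t^\pm(i,j)$, we therefore have for small $\varepsilon$

$$\Gamma(p,t-1)=\beta\varepsilon\sum_{i,j}Q(i,j\mid p)\,\mathbf 1\{b(i,r)>\theta_t\}\,\Gamma(i,r,t).$$

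Combining these equations yields
$$\Gamma(p_{m-1},t_{m-1})=(-1)^{m-1}(\beta\varepsilon)^{t_m-t_{m-1}}\big(\gamma_m+O(\varepsilon)\big).$$
Here $\gamma_m$ is a sum of nonnegative terms that do not depend on $\varepsilon$. The path of link $m$ contributes a positive term, so $\gamma_m>0$. For small $\varepsilon$, it follows that
$$v^+(p_m,t_m)>\kappa_{t_m}>v^-(p_m,t_m)$$
when $m$ is even. Both inequalities are reversed when $m$ is odd.

Positions with equal $b$ have equal rows of $Q$, and hence equal $v^\pm$. For small $\varepsilon$, positions with unequal $b$ are strictly ranked by $v^\pm$ as they are by $b$. So $v^\pm$ is monotone. Moreover, for every $j<i$ and every date, $v^\pm(\hat j,i,t)-\kappa_t$ is strictly positive if $r_t^\pm(i,j)=\hat j$ and strictly negative otherwise.

*Step 4: Removing the atoms.* Fix $\varepsilon$ and the numbers $\kappa_t$. Let $Z$ be uniform on $[0,1]$, and set $\varphi=\eta>0$. Set $\kappa(t,z)=\kappa_t+\eta tz$ for $z\le\varepsilon$ and $\kappa(t,z)=\check v+z$ otherwise. Assumptions 1, 2, and 4 hold, densities are bounded, and every date has a different cost distribution.

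Holding $r^\pm$ fixed, replace each term $\varepsilon(v-\kappa_t)^+$ in (4) by $\int_0^\varepsilon(v-\kappa(t,z))^+dz$. Each of the two resulting systems is a contraction. Its solution is continuous in $\eta$ and equal across positions with equal rows of $Q$. For small $\eta$, the solutions are therefore still monotone. Step 3's strict inequalities also persist with $\xi$ in place of $\kappa_t$, for every $z\le\varepsilon$. For $z>\varepsilon$, the function $e$ vanishes.

Both solutions thus satisfy $w=T(w,w)$, and Lemma 2 gives two natural Markov-perfect equilibria. Start at date $t_m$ from the market structure $(i_{t_m},j_{t_m})$. With probability $\varepsilon$, the challenger continues in one of them and not in the other. ∎

**Proof of Lemma 5.** Suppose that $\lambda\ne0$. For fixed $\lambda$, the solution $d$ is continuous in $a$ and $\Pi^\circ$, and the hypothesis consists of finitely many strict inequalities. After a small perturbation, we may therefore assume that $a>0$ and that the tridiagonal stochastic matrix $\Pi^\circ$ has positive entries next to its diagonal. It is then reversible with respect to a positive distribution.

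Weight the inner product $\langle\cdot,\cdot\rangle$ by the product of the three reversing distributions. Then $M$ and $\sigma$ are self-adjoint, they commute, and $\|M\|\le1$. The operator $A=\operatorname{diag}(1/a)-\beta M$ is therefore self-adjoint and positive definite, and it commutes with $\sigma$.

We first claim that

$$\langle M\sigma f,f\rangle\ge0\qquad\text{if }f\text{ vanishes where }k\le x.\tag{5}$$

A transition from $k>x$ to $i<j$ requires $i\ge k-1\ge x\ge j-1\ge i$. So it must exchange two adjacent types. The left-hand side of (5) is thus a nonnegative combination of the terms $\langle Pf(k,k-1,\cdot),f(k,k-1,\cdot)\rangle$, with the inner product now taken over $\mathcal C$. These terms are nonnegative by Assumption 6.

Let $g=ad-\lambda$, so that $Ag=-\lambda/a$. Since $g=ad$ where $k<x$, the hypothesis gives

$$\langle Ag,\sigma g\rangle=-\langle\lambda,\sigma d\rangle<0.\tag{6}$$

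Set $g_1=(g+\sigma g)/2$ and $g_2=(g-\sigma g)/2$. Then
$$\langle Ag,\sigma g\rangle=\langle Ag_1,g_1\rangle-\langle Ag_2,g_2\rangle.$$
Let $f=g_2\mathbf 1\{k>x\}$, so that $g_2=f-\sigma f$, and let $g_3=f+\sigma f$. Because $Ag$ vanishes where $k\le x$, the functions $Ag_1$ and $Ag_2$ agree where $k>x$. Hence
$$\langle Ag_1,g_3\rangle=2\langle Ag_1,f\rangle=2\langle Ag_2,f\rangle=\langle Ag_2,g_2\rangle.$$
By (5),
$$\langle Ag_3,g_3\rangle-\langle Ag_2,g_2\rangle=-4\beta\langle M\sigma f,f\rangle\le0.$$
Therefore
$$0\le\langle A(g_1-g_3),g_1-g_3\rangle\le\langle Ag_1,g_1\rangle-\langle Ag_2,g_2\rangle,$$
which contradicts (6). ∎

**Proof of Theorem 4.** Let $w\in\mathcal M$ be a solution from Theorem 1. Let $v$ be the post-survival value of any natural Markov-perfect equilibrium. We show that $v=w$. Lemmas 2 and 3 then give both conclusions.

*Step 1: Regular levels.* The *level* of a position $(k,x)$ is $\max\{k,x\}$. Call level $h$ *regular* if $v(h,0,c)\ge v(l,h,c)$ for all $1\le l\le h$ and all $c$. We claim that pre-entry values at a regular level equal $e(v,v)$ almost surely.

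Suppose that $v(l,h)>\kappa$. If $l=h$, survival is dominant. If $l<h$, the type $h$ firm survives for sure. This follows from naturalness if its rival might survive, and from $v(h,0)>\kappa$ otherwise. So the type $l$ firm survives too.

Suppose instead that $v(l,h)<\kappa$. Facts (F1) and (F2) from the proof of Lemma 3 apply with $U=v$. The type $l$ firm's value is therefore zero, and it exits if $l<h$. The two cases together give an entrant the post-entry value $(v(1,h)-\kappa)^+$, which proves the claim.

Let $m(k,c)$ be the value of a monopolist that never faces entry. It is nondecreasing in $k$. A type $i$ firm earns at most $\pi(i,0,y)$ and has a pre-entry value of at most $(\max_xv(i,x,c)-\kappa)^+$. So $\max(v-m)^+\le\beta\max(v-m)^+$, and $v(k,x,c)\le m(k,c)$. An established monopolist stays established and never faces entry, so $v(k,0,c)=m(k,c)$ for $k>k^\circ$. These statements also hold for $w$. In particular, all levels above $k^\circ$ are regular.

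*Step 2: Established duopolies.* On these states, let $d=v-w$. Let $g(s)$ be the difference between the two equilibria's pre-entry values, averaged over $Z$. Then $d=\beta Mg$. Write $F$ for the distribution function of $\kappa(c,Z)$.

For $k\le x$, let $a(s)$ be the average of $F$ between $w(s)$ and $v(s)$, or $F(v(s))$ if these coincide. Extend $a$ by $a=\sigma a$. Since $\mathbb E(v-\kappa)^+=\int_0^vF$, we have $g=ad$ where $k\le x$.

For $k>x$, write $m=m(k,c)$ and note that $v(\sigma s)\le m$. By Step 1, the leader's expected pre-entry value is
$$\mathbb E(m-\kappa)^+-\big(m-v(s)\big)F(v(\sigma s)),$$
and likewise for $w$. Thus $g=ad-\lambda$, where
$$\lambda(s)=\big(m-w(s)\big)\big[a(s)-F(w(\sigma s))\big]+\big(m-v(s)\big)\big[F(v(\sigma s))-a(s)\big].$$
Each square bracket is either zero or has the sign of $d(\sigma s)$, and the other factors are nonnegative. So $\lambda(s)\ne0$ implies $\lambda(s)d(\sigma s)>0$. Lemma 5 gives $\lambda=0$. Then $d=\beta M(ad)$, so $d=0$.

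*Step 3: The remaining positions above level $k^\circ$.* Consider the followers' positions $(l,h)$ with $l\le k^\circ<h$. Each successor is either another such position or an established duopoly. By Steps 1 and 2, $v$ and $w$ solve the same contraction equation on these positions, so they agree there.

The followers' rules in the two equilibria then agree almost surely. Given those rules and the values already determined, the leaders' values at $(h,l)$ also solve a common contraction equation. So $v=w$ at all levels above $k^\circ$.

*Step 4: Lower levels.* We descend through the remaining levels in the order used by ACY. Let $h\le k^\circ$, and suppose that $v=w$ at all higher levels. Those levels are then regular, so pre-entry values there agree almost surely. Types at level $h$ cannot fall.

First, (F1) shows that the largest value of $(v-w)^+$ over positions $(l,h)$ with $l\le h$ is at most $\beta$ times itself. Hence $v(l,h)\le w(l,h)$.

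Second, let $\delta$ be the largest value of $(w-v)^+$ over positions $(h,x)$ with $x\le h$. Consider a pre-entry position $(h,j)$ with $j\le h$.

- If $r_w=0$, then almost surely $v(\hat j,h)\le w(\hat j,h)<\xi$. By (F2), the firm obtains $(v(h,0)-\kappa)^+$.
- If $r_w=\hat j$, the firm can secure $(\min\{v(h,0),v(h,\hat j)\}-\kappa)^+$.

Because $w$ is monotone, both amounts are at least $e(w,w)-\delta$. So $\delta\le\beta\delta$, and $\delta=0$.

Together these results give $v(h,0)\ge w(h,0)\ge w(l,h)\ge v(l,h)$, so level $h$ is regular. As in Step 3, one contraction gives $v=w$ at $(l,h)$ for $l\le h$. A second gives $v=w$ at $(h,x)$ for $x<h$. Induction on $h$ completes the proof. ∎
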